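\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Exact Communication Threshold for Structure Learning of Weakly Coupled GGMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $d$ local machines observes one coordinate of $n$ samples from a sparse Gaussian Graphical Model (GGM), and a central machine must recover the graph exactly from their transmissions. Tavassolipour et al.\ gave sufficient conditions for two schemes, the Signs and Uncoded methods. We determine the limit of all schemes, including the constant, when the edges are weak. If the smallest edge weight is $\theta$ and samples are plentiful, the threshold is $14.31\,\theta^{-2}\log_2 d$ bits per machine. Below it, the worst-case probability of recovery tends to zero. We also obtain the whole tradeoff between samples and communication. It holds for noiseless links, and for arbitrary joint source-channel codes over the interference-free and the Rayleigh multiple access channels. On the former channel, the Uncoded method cannot be improved if and only if the SNR is at least $2.51$. On the latter, it loses a factor of order $\log d$. The Signs method needs $39\%$ more communication than the optimum, whatever decoder is used.
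\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} the features of a dataset are collected at different places, no machine can see the dependencies between them. Everything that is learned about these dependencies has to pass through a communication link. The capacity of the links is then as basic a resource as the number of samples.

Tavassolipour et al.\ \cite{source} studied this situation for sparse Gaussian Graphical Models (GGMs). In their setting, each of $d$ local machines holds one coordinate of $n$ samples and talks to a central machine over a wireless multiple access channel. Their \emph{Signs method} delivers the sign of each sample with a channel code. Their \emph{Uncoded method} feeds the scaled samples directly to the channel. They proved that both recover the graph from $O(\log d)$ samples, and their experiments favor the Signs method. They gave no lower bound.

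In this paper, we ask how much better any other scheme can do, and we answer the question for weak edges. Let $\theta$ be the smallest edge weight, and suppose that the channel can carry $B$ nats per machine. We show that exact recovery has a sharp threshold at
\begin{equation}\label{eq:main}
\max_{R>0}\ \min\Big\{n,\frac BR\Big\}\,\big(1-e^{-2R}\big)^2\;=\;(2+\sqrt2)^2\,\frac{\ln d}{\theta^2}.
\end{equation}
Above the threshold, vector quantization followed by thresholding of correlations succeeds. Below it, every scheme fails. The machines may use different encoders, each acting jointly on the whole local dataset, and $n$ may be arbitrarily large compared with $B$.

The formula settles the comparison between the two methods of \cite{source} for weak edges. On the channel used for that comparison in \cite{source}, the Uncoded method attains \eqref{eq:main}, and the Signs method needs $(3\pi/8)^2\approx1.39$ times as many samples. On the fading channel of \cite{source} the order is reversed, and the Uncoded method loses an unbounded factor.

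The main work is the lower bound. Exact recovery is decided by the least typical edges and non-edges, so a bound on mutual information is not enough. Applied to matchings, Fano's inequality gives at best the constant $4$ in place of $(2+\sqrt2)^2\approx11.66$. We instead bound the likelihood ratios of two arbitrary encoders outcome by outcome. We then show that one random variable controls these ratios for all small values of the correlation.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} gives the source and channel models. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:method} gives a matching scheme and the threshold theorems. Section~\ref{sec:compare} compares the methods, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The guarantees in \cite{source} rest on the analysis of the graphical lasso by Ravikumar et al.\ \cite{ravikumar}. Sign data were used earlier for trees in \cite{tree}. Without communication constraints, order $\theta^{-2}\log d$ samples are necessary \cite{wang}. The constant $(2+\sqrt2)^2$ is familiar from the Gaussian sequence model, where it governs the exact selection of $d$ signals among $d^2$ candidates \cite{butucea}. Our contribution is the left side of \eqref{eq:main} as a limit on all encoders.

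Several lower bounds are known for data split across dimensions. Hadar et al.\ \cite{hadar} found the exact cost of estimating one correlation when the estimator holds one of the two datasets. There a nat is worth two samples. In our setting both datasets are compressed, and a nat turns out to be worth at most $0.8145$ samples. Sahasranand and Tyagi \cite{sahasranand} treated both error probabilities of a correlation test with one-way communication. Rahmani et al.\ \cite{rahmani} and Tan and Han \cite{tan} gave bounds for dense and sparse covariance estimation that are tight up to logarithmic factors. These results use strong data processing or hypercontractivity, and do not determine the loss from compressing both ends of an edge.

Inference from two compressed sources goes back to Han \cite{han} and to Zhang and Berger \cite{zhang}. Quantizing and then correlating, as in Section~\ref{sec:method}, is a standard idea from that literature. The closest converse known to us is due to Dikshtein et al.\ \cite{dikshtein}. They showed that Gaussian test channels are optimal at low correlation in the single-letter double-sided information bottleneck, which suggests the factor $(1-e^{-2R})^2$. Their result concerns one sample and mutual information. We need a bound that is uniform in the block length and controls two rare errors at once.

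Our proof reveals the data along a Brownian path, in the spirit of F\"ollmer's drift \cite{lehec} and of Eldan's approach to noise stability \cite{eldan}. Comparing two hypotheses with an intermediate law is classical \cite{hoeffding}. Finally, Lapidoth and Tinguely \cite{lapidoth} proved that uncoded transmission is optimal \emph{below} an SNR threshold for reconstructing a Gaussian pair over a multiple access channel. In our problem it is optimal \emph{above} a threshold.

\section{Problem Formulation}\label{sec:problem}
There are $n$ i.i.d.\ samples from $\mathcal N(0,Q)$ on $\R^d$, with $Q_{jj}=1$. Machine $j$ holds the vector $\mathbf x_j\in\R^n$ of their $j$th coordinates. The edges of the graph are the pairs $j\ne k$ with $\Theta_{jk}\ne0$, where $\Theta=Q^{-1}$. Limits are taken as $d\to\infty$, and parameters may depend on $d$ unless they are called fixed.

\begin{assumption}\label{as:weak}
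(\textbf{Weak Edges}) The maximum degree is at most $\Delta$, and $\theta\le|\Theta_{jk}|\le\bar\theta$ on every edge, where $1\le\Delta=d^{o(1)}$ and $\Delta\bar\theta^2/\theta\to0$.
\end{assumption}

For example, $\Delta$ and $\bar\theta/\theta$ may be fixed while $\theta\to0$ arbitrarily slowly. The assumption implies $\Delta\bar\theta\to0$, so the incoherence and covariance control conditions of \cite{source} hold with constants tending to one. Our lower bound uses only matchings with weight $\theta$. It therefore applies to every class that contains them, including classes with strong edges.

A scheme \emph{succeeds} if it recovers the edges and their signs with probability tending to one, uniformly over the models in Assumption~\ref{as:weak}. It \emph{fails} if its worst-case probability of recovering the edge set tends to zero.

\subsection{Channel Model}
Each machine applies its own, possibly randomized, map to $\mathbf x_j$. There is no feedback. As in \cite{source}, one use of the wireless channel produces $\mathbf y=H\mathbf s+\mathbf z$, where $\mathbf z\sim\mathcal{CN}(0,\sigma_z^2I_d)$. The channel is used $T$ times, and the expected energy of each machine is at most $pT$. The SNR $\gamma=p/\sigma_z^2$ is fixed. We consider three channels and assign to each a budget $B$, in nats per machine.
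\begin{enumerate}[label=(C\arabic*)]
\item \emph{Noiseless links.} Machine $j$ delivers a symbol from a finite set $\mathcal U_j$, where $\sum_j\ln|\mathcal U_j|\le dB$. This covers every scheme that separates source and channel coding, for every $H$.
\item \emph{No interference.} $H=I_d$ and $B=T\ln(1+\gamma)$.
\item \emph{Rayleigh fading.} $H$ is $d\times d$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. It is constant over the $T$ uses and known to all machines, and the energy constraint holds for each $H$. Here $B=T\ln d$.
\end{enumerate}

\subsection{Effective Sample Size}
The function $g(R)=(1-e^{-2R})^2$ is convex for $R<\frac12\ln2$ and concave afterwards. The ratio $g(R)/R$ is largest at the positive root $R_*$ of $e^{2R}=1+4R$. Numerically,
\[
R_*\approx0.6282,\qquad g(R_*)\approx0.5117,\qquad c_*:=g(R_*)/R_*\approx0.8145 .
\]
The least concave majorant $\varphi$ of $g$ equals $c_*R$ for $R\le R_*$ and $g(R)$ for $R\ge R_*$. We define
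\begin{equation}
N(n,B)=n\,\varphi(B/n),
\end{equation}
which is the left side of \eqref{eq:main}. Concavity gives $N(n,B)\le c_*B$ and $N(n,(1+\epsilon)B)\le(1+\epsilon)N(n,B)$. We also put $A=(2+\sqrt2)^2$ and $\beta_0=2-\sqrt2$, so that
\begin{equation}\label{eq:beta}
\beta_0^2A/2=2,\qquad(1-\beta_0)^2A/2=1 .
\end{equation}

\section{Lower Bound}\label{sec:lower}
We use the following consequence of Mehler's expansion. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\zeta I$, and let $f,h$ be centered, square-integrable, vector-valued functions. Then
\begin{equation}\label{eq:mehler}
\Big|\E\ip{f(Z)}{h(Z')}-\zeta\big\langle\E[f(Z)Z^{\top}],\E[h(Z)Z^{\top}]\big\rangle\Big|\le\zeta^2\sqrt{\E|f(Z)|^2\,\E|h(Z)|^2}.
\end{equation}
Inner products and norms of matrices and tensors are entrywise Euclidean, except that $\|H\|$ is the operator norm.

\subsection{One Machine}
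An \emph{encoder} is a Markov kernel from $X\sim\mathcal N(0,I_n)$ to an output $U$. It may include channel noise. For $t\in(0,1)$, write $X=X_t+\sqrt{1-t}\,Z$, where $X_t\sim\mathcal N(0,tI_n)$ and $Z\sim\mathcal N(0,I_n)$ are independent. Define
\[
a_t=a_t(U,X_t)=\E[Z\mid U,X_t],\qquad K_t=\E[a_ta_t^{\top}\mid X_t].
\]
Then $\E[a_t\mid X_t]=0$ and $\E[a_tZ^{\top}\mid X_t]=K_t$. Fix $c_0=3+1/\gamma$. We say that the encoder has \emph{size at most $N$} if
\begin{equation}\label{eq:size}
\E\tr K_t^2\le N\quad\text{and}\quad\E\tr K_t\le c_0N\qquad\text{for all }t\in(0,1).
\end{equation}
Replacing $U$ by a function of $U$ decreases $K_t$ in the semidefinite order, and so preserves \eqref{eq:size}.

\begin{lemma}\label{lem:size}
\begin{enumerate}[label=(\alph*)]
\item An encoder with $I(X;U)\le B$ has size at most $N(n,B)$.
\item The encoder $U=\operatorname{sign}(X)$ has size at most $4n/\pi^2$.
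\item The encoder $U=\sqrt\gamma X+\mathcal N(0,I_n)$ has size at most $n\gamma^2/(1+\gamma)^2$. The encoder $U=X$ has size at most $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $X_t$, the error $Z-a_t$ has covariance $I-K_t$. Since the Gaussian law maximizes entropy,
\[
-\tfrac12\E\ln\det(I-K_t)\le I(Z;U\mid X_t)\le I(X;U)\le B .
\]
Write the eigenvalues of $K_t$ as $1-e^{-2R_i}$. Then $\E\sum_iR_i\le B$, and Jensen's inequality gives $\E\tr K_t^2\le\E\sum_i\varphi(R_i)\le N(n,B)$. Also $\E\tr K_t\le\min\{n,2B\}\le3N(n,B)$.

(b) Let $\Phi$ be the standard normal distribution function. The matrix $K_t$ is diagonal, with entries of the form $e^{-c^2}/(2\pi\Phi(c)\Phi(-c))$. Now $4\Phi(c)\Phi(-c)$ is the probability that a standard planar Gaussian falls outside the square $[-|c|,|c|]^2$. This is at least $e^{-c^2}$, the probability of falling outside the circumscribed disc. So the entries are at most $2/\pi$.

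(c) Here $K_t=\frac{\gamma(1-t)}{1+\gamma(1-t)}I$ and $K_t=I$, respectively.
\end{proof}

\subsection{Two Machines}
Consider two encoders $X\mapsto U$ and $Y\mapsto V$ of size at most $N$. Assume that their alphabets are finite and that every symbol has positive probability. Write $b_t,K'_t$ for the analogues of $a_t,K_t$ for the second encoder. Let $P_s$ be the law of $(U,V)$ when $X$ and $Y$ have cross-covariance $sI$. Its marginals do not depend on $s$, and $P_0$ is their product.

Let $0\le r\le\rho$, where $\rho>0$ is smaller than a suitable absolute constant, and put $\tau=\rho^{1/3}$. In this subsection, $C$ denotes constants that depend only on $c_0$. In particular, they do not depend on $n$.

There are many ways to split the correlation $r$ between two independent parts of the data. For $t\in[\tau,2\tau]$ and $|\kappa|\le\rho$, the \emph{$(t,\kappa)$-split} is
\[
X=X_t+\sqrt{1-t}\,Z,\qquad Y=Y_t+\sqrt{1-t}\,Z',
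\]
where the Gaussian pairs $(X_t,Y_t)$ and $(Z,Z')$ are independent, with cross-covariances $(r+\kappa)I$ and $-\frac{\kappa}{1-t}I$. In every split, $(X,Y,U,V)$ has the same law, and $(U,V)\sim P_r$. The functions $a_t(\cdot,\cdot)$ and $b_t(\cdot,\cdot)$ do not depend on $\kappa$. Define the following function of $(U,V)$:
\[
q_t(\kappa)=\frac1{1-t}\,\E\big[\ip{a_t}{b_t}\bigm|U,V\big]\qquad\text{in the $(t,\kappa)$-split}.
\]

\begin{lemma}\label{lem:path}
Let $s\in[0,\rho]$, $\lambda=s-r$ and $\kappa_t=\lambda(2\tau-t)/\tau$. At every outcome $(u,v)$,
\begin{equation}\label{eq:path}
\ln\frac{P_r}{P_s}\le-\frac\lambda\tau\int_\tau^{2\tau}q_t(\kappa_t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $(X_t)$ and $(Y_t)$ be standard Brownian motions in $\R^n$ whose coordinatewise instantaneous correlation is $s/\tau$ on $[0,\tau]$, $-\lambda/\tau$ on $(\tau,2\tau]$, and $0$ on $(2\tau,1]$. Apply the encoders to $X_1$ and $Y_1$. At time $t\in[\tau,2\tau]$, this realizes the $(t,\kappa_t)$-split.

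Fix $(u,v)$, and consider on $[\tau,2\tau]$ the martingales
\[
F_t=\Pr(U=u\mid X_t),\qquad F'_t=\Pr(V=v\mid Y_t),\qquad M_t=\Pr(U=u,V=v\mid X_t,Y_t).
\]
As a function of the current position, each is the convolution of a nonzero $[0,1]$-valued function with a nondegenerate Gaussian. It is therefore smooth and positive, and its logarithm and the gradient of its logarithm grow at most polynomially. Hence the stochastic integrals below are true martingales.

Write $dF=F\,d\alpha$, $dF'=F'\,d\alpha'$ and $dM=M\,d\mu$. Gaussian integration by parts gives $d\alpha=\ip{a_t(u,X_t)}{dX_t}/\sqrt{1-t}$, and similarly for $\alpha'$. Their covariation is thus
\[
d[\alpha,\alpha']=-\frac\lambda\tau\,\frac{\ip{a_t(u,X_t)}{b_t(v,Y_t)}}{1-t}\,dt .
\]
By It\^o's formula, the drift of $M\ln\frac{M}{FF'}$ is
\[
M\Big(\tfrac12d[\mu]+\tfrac12d[\alpha]+\tfrac12d[\alpha']-d[\mu,\alpha+\alpha']\Big)
=M\Big(\tfrac12d[\mu-\alpha-\alpha']-d[\alpha,\alpha']\Big)\ge-M\,d[\alpha,\alpha'] .
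\]
Put $\Psi(t)=\E\big[M_t\ln\frac{M_t}{F_tF'_t}\big]$. Taking expectations,
\[
\Psi(2\tau)-\Psi(\tau)\ge P_r(u,v)\,\frac\lambda\tau\int_\tau^{2\tau}q_t(\kappa_t)(u,v)\,dt .
\]
The two motions have independent increments after time $2\tau$, so $M_{2\tau}=F_{2\tau}F'_{2\tau}$ and $\Psi(2\tau)=0$. Moreover, $\E M_\tau=P_r(u,v)$. Continuing the two motions independently from time $\tau$ would give total correlation $s$, so $\E F_\tau F'_\tau=P_s(u,v)$. The log-sum inequality gives $\Psi(\tau)\ge P_r(u,v)\ln\frac{P_r(u,v)}{P_s(u,v)}$, and \eqref{eq:path} follows.
\end{proof}

The next lemma shows that $q_t(\kappa)$ is nearly linear in $\kappa$ as a random variable, and not only in expectation.

\begin{lemma}\label{lem:linear}
Let $t\in[\tau,2\tau]$ and $J_t=-q_t(\rho)/\rho$. Under $P_r$, for all $|\kappa|\le\rho$,
\[
\E J_t\le(1+C\tau)N,\qquad \E\,|q_t(\kappa)+\kappa J_t|\le C\big(\sqrt N+\rho^2N/\tau^2\big).
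\]
\end{lemma}
\begin{proof}
\emph{Step 1: the mean.} In any split, $\E\tr(K_tK'_t)\le N$ by Cauchy--Schwarz. In the $(t,\rho)$-split, condition on $(X_t,Y_t)$ and apply \eqref{eq:mehler} to $\E[a_t\mid X_t,Z]$ and $\E[b_t\mid Y_t,Z']$, with $\zeta=-\rho/(1-t)$. This gives
\[
|\E\ip{a_t}{b_t}|\le|\zeta|N+\zeta^2c_0N ,
\]
which proves the first claim.

\emph{Step 2: the value at $\kappa=0$.} In the $(t,0)$-split, $a_t$ and $b_t$ are independent given $(X_t,Y_t)$. So $\E\ip{a_t}{b_t}^2=\E\tr(K_tK'_t)\le N$, and $\E|q_t(0)|\le2\sqrt N$.

\emph{Step 3: dependence on $\kappa$.} Put $\omega=\sqrt{t(1-t)}$ and
\[
W=\frac{X_t-tX}{\omega},\quad W'=\frac{Y_t-tY}{\omega},\quad
\tilde Y=\frac{Y-rX}{\sqrt{1-r^2}},\quad\tilde X=\frac{X-rY}{\sqrt{1-r^2}} .
\]
Each of $W$ and $\tilde Y$ is standard Gaussian and independent of $(X,U)$. The same holds for $W'$ and $\tilde X$ with respect to $(Y,V)$. Given $\mathcal F=\sigma(X,Y,U,V)$, Gaussian regression shows that $W,W'$ have means $\xi\tilde Y,\xi\tilde X$, covariances $(1-\xi^2)I$, and cross-covariance $\eta I$, where
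\[
\xi=\frac{(1-t)r+\kappa}{\omega\sqrt{1-r^2}},\qquad
\eta=\frac{(1-t)^2(r+\kappa)-t^2\kappa}{\omega^2}+r\xi^2 .
\]
Thus $\xi$ and $\eta-r\xi^2$ are affine in $\kappa$. For small $\rho$, we have $|\xi|,|\eta|\le\delta:=10\rho/\tau\le1/12$.

With $(X,U)$ held fixed, expand $a_t(U,tX+\omega W)=\sum_{k\ge0}a^{(k)}(W)$ into its Hermite components of degree $k$ in $W$. Likewise write $b_t=\sum_{l\ge0}b^{(l)}(W')$. These expansions do not depend on $\kappa$, and $\E|a^{(k)}|^2,\E|b^{(l)}|^2\le c_0N$. We claim that
\begin{equation}\label{eq:hermite}
\E\big[\ip{a^{(k)}(W)}{b^{(l)}(W')}\bigm|\mathcal F\big]
=\sum_{j=0}^{\min(k,l)}\eta^j\xi^{k+l-2j}\,S_{klj},\qquad
S_{klj}=\frac{\ip{\nabla^ja^{(k)}(\tilde Y)}{\nabla^jb^{(l)}(\tilde X)}}{j!}.
\end{equation}
Indeed, for the Hermite generating function $e_x(w)=\exp(\ip xw-|x|^2/2)$, a Gaussian integral gives
\[
\E[e_x(W)e_y(W')\mid\mathcal F]=e^{\eta\ip xy}\,e_{\xi x}(\tilde Y)\,e_{\xi y}(\tilde X).
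\]
Since $\nabla^je_x=x^{\otimes j}e_x$, comparing the terms of degree $k$ in $x$ and $l$ in $y$ proves \eqref{eq:hermite}.

The variables $S_{klj}$ do not depend on $\kappa$. Because $\tilde Y$ is independent of $(X,U)$, we have $\E|\nabla^ja^{(k)}(\tilde Y)|^2=j!\binom kj\E|a^{(k)}|^2$, and similarly for $b^{(l)}$. Put $D=k+l-j$, which is at least $\max(k,l)$. By Cauchy--Schwarz,
\[
\E\big|\eta^j\xi^{k+l-2j}S_{klj}\big|\le\delta^D\sqrt{\tbinom kj\tbinom lj}\;c_0N\le(2\delta)^Dc_0N .
\]
There are $\binom{D+2}2\le3^D$ triples $(k,l,j)$ with a given $D$. So the terms with $D\ge2$ have total $L^1$ norm at most $72\delta^2c_0N$. The four terms with $D\le1$ have coefficients $1,\xi,\xi,\eta$, which are affine in $\kappa$ up to $r\xi^2\le\delta^2$. Summing \eqref{eq:hermite} over $k,l$ is legitimate because both Hermite series converge in $L^2$.

Now take conditional expectations given $(U,V)$. We find that $q_t(\kappa)$ is within $C\delta^2N$, in $L^1(P_r)$, of an affine function of $\kappa$. Hence
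\[
\E\,\Big|q_t(\kappa)-\frac\kappa\rho\,q_t(\rho)-\Big(1-\frac\kappa\rho\Big)q_t(0)\Big|\le C\delta^2N .
\]
Together with Step 2, this proves the second claim.
\end{proof}

We can now construct a law for $(U,V)$ that is not too unlikely either for an edge or for a non-edge. We call it a \emph{decoy}.

\begin{lemma}\label{lem:decoy}
Fix $\beta,\epsilon\in(0,1)$. If $\rho$ is small enough and $\rho^2N$ is large enough, in terms of $\beta,\epsilon,c_0$ only, then there is a probability law $\Pi$ such that, at every outcome,
\begin{equation}\label{eq:decoy}
\Pi\le\frac3\epsilon\min\Big\{P_{\beta\rho},\ \ e^{(1+\epsilon)\beta^2\rho^2N/2}P_0,\ \ e^{(1+\epsilon)(1-\beta)^2\rho^2N/2}P_\rho\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Take $r=\beta\rho$. Expectations are under $P_r$, and $o(1)$ refers to $\rho\to0$ and $\rho^2N\to\infty$. Put $\Lambda_s=\ln(P_r/P_s)$ and $J=2\tau^{-2}\int_\tau^{2\tau}(2\tau-t)J_t\,dt$. Lemmas~\ref{lem:path} and~\ref{lem:linear} give $\E J\le(1+o(1))N$ and, for every $s\in[0,\rho]$,
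\[
\E\big(\Lambda_s-\tfrac12(s-r)^2J\big)_+\le C\big(\rho\sqrt N+\rho^{7/3}N\big)=o(\rho^2N).
\]
The same $J$ serves for $s=0$ and $s=\rho$. Therefore $\Xi=\max\{\Lambda_0/\beta^2,\ \Lambda_\rho/(1-\beta)^2\}$ satisfies $\E\Xi\le(1+o(1))\rho^2N/2$. The negative part of $\Xi$ has mean at most $\beta^{-2}\E[P_0/P_r]=\beta^{-2}$, so the same bound holds for $\E\Xi_+$.

By Markov's inequality, the event $\{\Xi\le(1+\epsilon)\rho^2N/2\}$ has probability at least $\frac{\epsilon}{1+\epsilon}-o(1)\ge\epsilon/3$. Let $\Pi$ be $P_r$ conditioned on this event.
\end{proof}

\begin{remark}
Lemma~\ref{lem:decoy} bounds the whole tradeoff between the two error exponents for testing correlation $0$ against $\rho$, when both sources are compressed to a rate $R>0$. One of the two decision regions has $\Pi$-mass at least $1/2$. So for fixed $\beta,\epsilon$ and small $\rho$, the exponents cannot exceed $(1+\epsilon)\beta^2\rho^2\varphi(R)/2$ and $(1+\epsilon)(1-\beta)^2\rho^2\varphi(R)/2$ simultaneously.
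\end{remark}

\subsection{The Whole Network}
\begin{theorem}\label{thm:lower}
Fix $c,\epsilon\in(0,1)$, and let $\theta\to0$. Suppose that the central machine observes $U_1,\dots,U_d$, where $U_j$ is obtained from $\mathbf x_j$ by an encoder with its own independent randomness. Suppose that the encoders in a set $\mathcal D$ of at least $cd$ machines have size at most $N$, where
\[
\theta^2N\le(1-\epsilon)A\ln d .
\]
Then every decoder fails. More precisely, for each fixed integer $L\ge1$ there is a prior on matchings of weight $\theta$, depending only on $\mathcal D$ and $L$, under which the probability of recovery is at most $\frac1{L+1}+o(1)$. The $o(1)$ is uniform in $n$, the encoders and the decoder.
\end{theorem}
\begin{proof}
Let $\rho\in(0,\theta)$ solve $\rho/(1-\rho^2)=\theta$. Given a matching on $\mathcal D$, put $Q_{jk}=\rho$ on its edges and $Q_{jk}=0$ on all other pairs. Then $\Theta_{jk}=-\theta$ on the edges and $\Theta_{jk}=0$ on all other pairs. Let $k_0=\lfloor|\mathcal D|/4\rfloor$. The prior draws the number of edges uniformly from $\{k_0,\dots,k_0+L\}$, and then a uniform matching of that size.

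Any decoder can be approximated in probability by one that reads only a finite quantization of each $U_j$. So we may assume that the alphabets are finite. We may also increase $N$ until $\rho^2N=(1-\epsilon)A\ln d$. For each pair $e$ in $\mathcal D$, let $P_s^e$ be the law of its two outputs at correlation $s$. Lemma~\ref{lem:decoy} with $\beta=\beta_0$, together with \eqref{eq:beta}, gives a law $\Pi^e$ such that
\begin{equation}\label{eq:decoy2}
\Pi^e\le\tfrac3\epsilon\,d^{\,2-2\epsilon^2}P_0^e,\qquad\Pi^e\le\tfrac3\epsilon\,d^{\,1-\epsilon^2}P^e_\rho .
\end{equation}
Its marginals are at most $3/\epsilon$ times those of $P_0^e$.

For $k_0\le k_1\le k_0+L$ and $0\le k_2\le L$, define an experiment $\mathcal E(k_1,k_2)$ as follows. Choose uniformly a set of $k_1$ \emph{real} pairs and an ordered list of $k_2$ \emph{decoy} pairs in $\mathcal D$, all disjoint. Draw outputs independently: from $P_\rho^e$ for each real pair, from $\Pi^e$ for each decoy, and from the marginal law for each remaining machine. The record of the experiment consists of the set, the list and all outputs. Thus $\mathcal E(k_1,0)$ is the learning problem for a uniform matching with $k_1$ edges. We examine two operations on the record. Neither changes the outputs.

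\emph{Erasing the last decoy from the list.} Given the other pairs, the erased pair is uniform among the pairs of uncovered machines of $\mathcal D$. There are at least $cd/3$ such machines. The density of the new record with respect to $\mathcal E(k_1,k_2-1)$ is therefore the average of $\Pi^e/P_0^e$ over order $d^2$ pairs $e$. Each term has mean one and, by \eqref{eq:decoy2}, second moment $O(d^{2-2\epsilon^2})$. Terms for disjoint pairs are independent. If two pairs share one machine, their terms are independent given its output, and have conditional means at most $3/\epsilon$. So the density has variance $O(d^{-2\epsilon^2}+d^{-1})$.

\emph{Moving the first decoy into the real set.} Given the new set and list, the moved pair is uniform among the $k_1+1$ real pairs. The density of the new record with respect to $\mathcal E(k_1+1,k_2-1)$ is the average of $\Pi^e/P_\rho^e$ over these pairs. The terms are independent with mean one, and by \eqref{eq:decoy2} the average has variance $O(d^{-\epsilon^2})$.

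In both cases, the new record is within $o(1)$ in total variation of the stated experiment. Now run $\mathcal E(k_0,L)$. For $0\le i\le L$, let $E_i$ consist of the real pairs and the first $i$ decoys. After $i$ moves and $L-i$ erasures, we see that the law of $(E_i,U_1,\dots,U_d)$ is within $o(1)$ of $\mathcal E(k_0+i,0)$. The sets $E_0,\dots,E_L$ are distinct, so the decoder returns at most one of them. Its probabilities of recovery in $\mathcal E(k_0,0),\dots,\mathcal E(k_0+L,0)$ therefore sum to at most $1+o(1)$.
\end{proof}

\section{Correlation Method}\label{sec:method}
Fix an encoder $X\mapsto U$ on blocks of $\ell$ samples, not depending on $d$. Put $a=\E[X\mid U]$, $K=\E[aa^{\top}]$ and $\nu=\tr K^2$, and assume $\nu>0$. Each machine applies the encoder to $m$ disjoint blocks. From the outputs, the central machine forms the vectors $a_j^{(i)}$ for machine $j$ and block $i$, and computes
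\[
\widehat S_{jk}=\sum_{i=1}^m\ip{a_j^{(i)}}{a_k^{(i)}} .
\]
It declares an edge when $|\widehat S_{jk}|\ge\beta_0\theta m\nu$, and gives it the sign of $-\widehat S_{jk}$.

\begin{lemma}\label{lem:ach}
Fix $\epsilon>0$. Under Assumption~\ref{as:weak}, this method succeeds if $\theta^2m\nu\ge(1+\epsilon)A\ln d$.
\end{lemma}
\begin{proof}
From $\Theta Q=I$ and $|Q_{jk}|\le1$, we get $\Theta_{jj}=1+O(\Delta\bar\theta)$ and
\[
\Theta_{jj}Q_{jk}=-\Theta_{jk}-\sum_{l\ne j,k}\Theta_{jl}Q_{lk}\qquad(j\ne k).
\]
Taking the maximum over $j\ne k$ shows that $|Q_{jk}|\le(1+o(1))\bar\theta$. Substituting back gives, uniformly,
\begin{equation}\label{eq:Q}
Q_{jk}=-(1+o(1))\Theta_{jk}+o(\theta).
\end{equation}

Let $\psi$ be one summand of $\widehat S_{jk}$. By \eqref{eq:mehler}, $\E\psi=Q_{jk}\nu+O(Q_{jk}^2)$. Applying \eqref{eq:mehler} to $\E[aa^{\top}\mid X]-K$ gives $\E\psi^2=\nu+O(|Q_{jk}|)$. By Cauchy--Schwarz and Jensen's inequality, $\E e^{|\psi|/4}\le\E e^{|a|^2/4}\le2^{\ell/2}$. Hence $\ln\E e^{z(\psi-\E\psi)}=(1+o(1))\nu z^2/2$, uniformly over the pairs and over $|z|\le\theta$. The Chernoff bound yields, for $0<x\le1$,
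\[
\Pr\big(|\widehat S_{jk}-\E\widehat S_{jk}|\ge x\theta m\nu\big)\le2\exp\big(-(1-o(1))x^2\theta^2m\nu/2\big).
\]
By \eqref{eq:Q}, an error at a non-edge requires $x\ge\beta_0-o(1)$, and an error at an edge requires $x\ge1-\beta_0-o(1)$. By \eqref{eq:beta}, these events have probabilities at most $d^{-2(1+\epsilon)+o(1)}$ and $d^{-(1+\epsilon)+o(1)}$. There are at most $d^2$ non-edges and $d^{1+o(1)}$ edges, so a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:weak} hold, fix $\epsilon\in(0,1)$, and consider any of the channels (C1)--(C3) with its budget $B$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta^2N(n,B)\le(1-\epsilon)A\ln d$, then every scheme fails.
\item If $\theta^2N(n,B)\ge(1+\epsilon)A\ln d$, then some scheme succeeds.
\end{enumerate}
\end{theorem}
\begin{proof}
For (C3) we use the following fact \cite{bai}. If a $d\times d'$ matrix has i.i.d.\ $\mathcal{CN}(0,1)$ entries and $d'/d\to y\in(0,1]$, then its extreme singular values divided by $\sqrt d$ converge in probability to $1\pm\sqrt y$.

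(a) In (C1), at least $\epsilon d/2$ machines have $\ln|\mathcal U_j|\le(1+\epsilon)B$. In (C2), let $U_j$ be the sequence received at antenna $j$. Then $I(\mathbf x_j;U_j)\le B$.

In (C3), condition on $H$, which satisfies $\|H\|^2\le5d$ with probability tending to one. Let $U_j$ be the input sequence of machine $j$ plus independent complex Gaussian noise of variance $\sigma_z^2/\|H\|^2$. From these sequences, the central machine can simulate the true output. At each use, it multiplies by $H$ and adds noise of covariance $\sigma_z^2(I-HH^*/\|H\|^2)$. Moreover, $I(\mathbf x_j;U_j)\le T\ln(1+5\gamma d)\le(1+\epsilon)B$ for large $d$.

In all three cases, Lemma~\ref{lem:size}(a) shows that at least $\epsilon d/2$ encoders have size at most $(1+\epsilon)N(n,B)\le(1-\epsilon^2)A\theta^{-2}\ln d$. So Theorem~\ref{thm:lower} applies. In (C3), the set $\mathcal D$ consists of all machines, so the prior does not depend on $H$ and we may average over $H$.

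(b) It is enough to argue along subsequences on which $\max\{B/n,R_*\}$ has a limit in $[R_*,\infty]$. Let $R$ be this limit if it is finite, and a large fixed number otherwise. Fix a small $\delta>0$. By the Gaussian rate-distortion theorem \cite{gallager}, there are $\ell$ and a quantizer on $\R^\ell$ with at most $e^{\ell R}$ cells and mean squared error at most $\ell(e^{-2R}+\delta)$. For this quantizer,
\[
\nu\ge(\tr K)^2/\ell\ge\ell\,(1-e^{-2R}-\delta)^2 .
\]
Use $m=\lfloor\min\{n,(1-\delta)B/R\}/\ell\rfloor$ blocks. The choice of $R$ and $\delta$ makes $m\nu\ge(1-\epsilon/4)N(n,B)$ for large $d$, so Lemma~\ref{lem:ach} applies with $\epsilon/2$. It remains to deliver $(1-\delta)B$ nats from every machine. In (C1) this is immediate. For the other channels, note that $B/\ln d\to\infty$, because $N(n,B)\le c_*B$ and $\theta\to0$.

In (C2), the rate is a fixed fraction of capacity. So there are codes with maximal error probability $e^{-\Omega(T)}$ \cite{gallager}, which is $o(1/d)$.

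In (C3), we have $T\to\infty$. Fix an integer $h>3/\delta$. Split the machines into $h$ nearly equal groups and time into $h$ equal phases, and silence one group in each phase. Each machine is active for $T'=(h-1)\lfloor T/h\rfloor$ uses. With probability tending to one, the active columns of $H$ have smallest singular value $\Omega(\sqrt d)$ in every phase. Zero forcing then gives each active machine a channel with Gaussian noise of variance $O(1/d)$, independent over time.

By comparing volumes, the ball of radius $\sqrt{pT'}$ in $\mathbb C^{T'}$ contains at least $d^{(1-1/h)T'}$ points at mutual distance at least $\sqrt{pT'}\,d^{-(1-1/h)/2}$. With these codewords, nearest-neighbor decoding errs with probability $\exp(-\Omega(T'd^{1/h}))=o(1/d)$. The code carries $(1-1/h)T'\ln d\ge(1-\delta)B$ nats for large $d$.
\end{proof}

\begin{remark}
If $n\ge B/R_*$, the threshold is $B=(A/c_*)\,\theta^{-2}\ln d\approx14.31\,\theta^{-2}\ln d$. It is attained by quantizing at $R_*/\ln2\approx0.906$ bits per sample and discarding the remaining samples. Additional samples, however many, do not lower it.
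\end{remark}

The same tools give the thresholds for the two encoders of \cite{source}.

\begin{theorem}\label{thm:two}
Let Assumption~\ref{as:weak} hold and fix $\epsilon\in(0,1)$. Put $\nu=4/\pi^2$ for the Signs method, and $\nu=\gamma^2/(1+\gamma)^2$ for the Uncoded method on (C2).
\begin{enumerate}[label=(\alph*)]
\item If $\theta^2n\nu\le(1-\epsilon)A\ln d$, then the method fails with every decoder. On (C3), this holds for the Uncoded method with $\nu=1$.
\item If $\theta^2n\nu\ge(1+\epsilon)A\ln d$, then the Signs method, or the Uncoded method on (C2), succeeds with the decoder of Lemma~\ref{lem:ach}.
\end{enumerate}
\end{theorem}
\begin{proof}
The Uncoded method sends two samples per channel use, each scaled by $\sqrt{p/2}$. On (C2), each sample meets real noise of variance $\sigma_z^2/2$, so the method is the first encoder of Lemma~\ref{lem:size}(c). On (C3), its output can be simulated from the raw data. Part (a) now follows from Lemma~\ref{lem:size} and Theorem~\ref{thm:lower}. Part (b) is Lemma~\ref{lem:ach} with $\ell=1$, and $K=2/\pi$ or $K=\gamma/(1+\gamma)$.
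\end{proof}

\begin{remark}
On (C2) with $T=n/2$, we have $B/n=\frac12\ln(1+\gamma)$ and $g(B/n)=\gamma^2/(1+\gamma)^2$. The Uncoded method thus has the best threshold among all schemes exactly when $g(B/n)=\varphi(B/n)$. This happens if and only if $\gamma\ge4R_*\approx2.513$.
\end{remark}

\section{Comparison of the Methods}\label{sec:compare}
Table~\ref{tab} evaluates Theorems~\ref{thm:main} and~\ref{thm:two}. It involves no simulation. The first two numerical columns refer to the setting in which \cite{source} compares its methods: $H=I$, $\gamma=3$ and $T\sim n/2$, which is one bit of capacity per sample. The first column is the least that Theorems 1(b) and 2(b) of \cite{source} can require under Assumption~\ref{as:weak}. The last column gives the number of channel uses under fading when samples are plentiful.

\begin{table}[h]
\centering
\caption{Thresholds for exact recovery with weak edges}\label{tab}
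\begin{tabular}{l|c|c|c}
 & $\theta^2n/\ln d$ required in \cite{source} & $\theta^2n/\ln d$ at the threshold & $\theta^2T$ on (C3)\\\hline
Signs & $\ge3197$ & $28.76$ & $19.94$\\
Uncoded & $\ge4\times10^6$ & $20.72$ & $\ge5.82\ln d$\\
Best scheme & -- & $20.72$ & $14.31$
\end{tabular}
\end{table}

At $H=I$ and $\gamma=3$, even a scheme with unlimited samples needs $14.31/\ln4\approx10.32$ times $\theta^{-2}\ln d$ channel uses. The Uncoded method needs $10.36$ times this quantity. So no design saves more than $0.4\%$.

The simulations in \cite{source} rank the two methods in the opposite order. They use the graphical lasso and edges of constant strength, so they do not contradict our theorems. A difference of convention may also matter. The covariance correction for the Uncoded method in \cite{source} subtracts $\sigma_z^2$ per real coordinate, while the capacity formula there corresponds to $\sigma_z^2/2$. With the larger noise, $\nu$ drops from $0.5625$ to $0.36$, which is below $4/\pi^2\approx0.405$. We have not examined which convention the simulations use.

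\section{Conclusion}\label{sec:conclusion}
We have found the sharp tradeoff between samples and communication for exact recovery of a sparse GGM with weak edges. It holds over all encoders and decoders, for noiseless links and for two wireless channels considered in \cite{source}. The Signs encoder can be improved by a factor of $1.39$ in communication and by no more. The Uncoded encoder cannot be improved without interference once $\gamma\ge4R_*$, but it loses a factor of order $\ln d$ under fading.

The constants are exact only in the limit of weak edges. We have not determined the threshold for edges of constant strength, for schemes with feedback, or for joint source-channel codes under an arbitrary channel matrix.

\begin{thebibliography}{99}
\bibitem{source} M. Tavassolipour, A. Karamzade, R. Mirzaeifard, S. A. Motahari, and M.-T. Manzuri Shalmani, ``Structure learning of sparse GGMs over multiple access networks,'' arXiv:1812.10437, 2018.
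\bibitem{ravikumar} P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Statist.}, vol. 5, 2011.
\bibitem{tree} M. Tavassolipour, S. A. Motahari, and M.-T. Manzuri Shalmani, ``Learning of tree-structured Gaussian graphical models on distributed data under communication constraints,'' arXiv:1809.08067, 2018.
\bibitem{wang} W. Wang, M. J. Wainwright, and K. Ramchandran, ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{butucea} C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, ``Variable selection with Hamming loss,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019, arXiv:1901.09100.
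\bibitem{sahasranand} K. R. Sahasranand and H. Tyagi, ``Communication complexity of distributed high dimensional correlation testing,'' arXiv:2005.10571, 2020.
\bibitem{rahmani} M. R. Rahmani, M. H. Yassaee, and M. R. Aref, ``Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality,'' arXiv:2507.16953, 2025.
\bibitem{tan} J. Y. Tan and G. Han, ``Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model,'' arXiv:2606.07124, 2026.
\bibitem{han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{zhang} Z. Zhang and T. Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{dikshtein} M. Dikshtein, O. Ordentlich, and S. Shamai, ``The double-sided information bottleneck function,'' \emph{Entropy}, vol. 24, art. 1321, 2022.
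\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.
\bibitem{eldan} R. Eldan, ``A two-sided estimate for the Gaussian noise stability deficit,'' \emph{Invent. Math.}, vol. 201, 2015.
\bibitem{hoeffding} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{lapidoth} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{bai} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010, ch. 5.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968, chs. 7 and 9.
\end{thebibliography}
\end{document}
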